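\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{sentence}{Sentence}
\DeclareMathOperator{\rank}{rank}
\begin{document}
\title{Low rank perturbations of generalized Bruhat decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Low rank perturbations of generalized Bruhat decomposition}
\institute{}
\maketitle

\begin{abstract}
The least rank of a perturbation which changes the truncated permutation matrix $E$ in the decomposition $LAU=E$ into a prescribed matrix $E'$ is found. Over any field it is half of the greatest variation, along a monotone lattice path, of the difference between the ranks of the leading blocks of $E$ and $E'$. For a square matrix an optimal perturbation is computed with the complexity of matrix multiplication. For real symmetric and complex Hermitian matrices the least numbers of positive and negative eigenvalues of the perturbation are found. As a consequence, the matrices $E$ which occur for Toeplitz-like and Hankel-like matrices of displacement rank at most $\alpha$ are described for every $\alpha$.
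\end{abstract}

\section{Introduction}

An $LEU$-decomposition of a matrix $A$ over a field is an equality $LAU=E$, in which $L$ and $U$ are nonsingular lower and upper triangular matrices and $E$ is a truncated permutation matrix. Malaschonok \cite{Mal} introduced it as a pivot-free way to the generalized Bruhat decomposition of Grigoriev \cite{Gri}, and computed it with the complexity of matrix multiplication. Dumas, Pernet and Sultan \cite{DPS} studied $E$ as the rank profile matrix, which records the ranks of all leading blocks of $A$. The matrices with the same $E$ form a Bruhat cell.

Suppose that a matrix of rank at most $k$ is added to $A$. Which matrices $E'$ can appear in place of $E$? Evidently the rank of each leading block changes by at most $k$, but this condition is far from sufficient. There are two cells of $n\times n$ matrices whose leading ranks differ by at most one, although a perturbation of rank $n-1$ is needed to pass from one to the other. On the other hand, a perturbation of rank one can move all the unit entries of $E$.

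For similarity classes the corresponding question was answered by Thompson \cite{Tho} for $k=1$ and by Silva \cite{Sil} and Zaballa \cite{Zab} for all $k$. The answer is an interlacing of invariant factors. Baraga\~na and Roca \cite{BR} treated regular pencils.

For Bruhat cells, the closest results that we know concern the case in which one of the two cells is the smallest nonsingular cell. Then one asks for the least rank of $g-\mathbf I$ on a double coset $\mathcal Bw\mathcal B$ of the upper triangular group. This is a part of the problem of intersections of conjugacy classes with Bruhat cells, studied by Ellers and Gordeev \cite{EG}. Lusztig \cite{Lus} treated permutations $w$ of minimal length in their conjugacy class. Chan, Lu and To \cite{CLT} gave the lower bound $|\{i: w(i)>i\}|$ and settled the case of involutions over an algebraically closed field. We have not found a formula for two arbitrary cells in the literature.

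A related question is which cells contain structured matrices. The ranks and signatures of the leading blocks of Hankel and Toeplitz matrices were studied by Iohvidov \cite{Ioh}, Gragg and Lindquist \cite{GL}, and Pal and Kailath \cite{PK}. These matrices have displacement rank at most two in the sense of Kailath, Kung and Morf \cite{KKM}. For higher displacement rank there are fast algorithms for the rank and the kernel of a given matrix, see Khichane and Neiger \cite{KN}, but we know no description of the possible matrices $E$.

In this paper both questions are answered over an arbitrary field. Consider the difference between the ranks of the leading $i\times j$ blocks of $E$ and $E'$. We prove that $E'$ can be reached by a perturbation of rank at most $k$ if and only if this difference changes at most $2k$ times along every path on which $i$ increases and $j$ decreases (Theorem 1). The proof gives an algorithm (Theorem 2). For real symmetric and complex Hermitian matrices we find the least inertia of the perturbation (Theorem 3). For alternating matrices, and for symmetric matrices over an algebraically closed field of characteristic not two, the structure can be kept without increasing the rank of the perturbation (Theorem 4). Finally, the least displacement rank in a cell is the distance from this cell to its shift, or between two of its shifts (Theorem 5).

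Several ideas in the proofs are classical. Differences of optimal path lengths in a planar graph form a flow in the dual graph, as in Hassin \cite{Has}, and we split this flow into chains in the spirit of Dilworth's theorem \cite{Dil}. Alternating sums of ranks along a staircase occur in Woerdeman's formula for minimal rank completions \cite{Woe}. Bordering with the help of an indefinite scalar product is the principle of the generalized Schur algorithm \cite{KS}.

\section{Preliminaries}

Let $F$ be a field. We denote by $P_{m,n}$ the set of $m\times n$ truncated permutation matrices. Their nonzero entries are equal to $1$ and are called units, and each row and each column has at most one unit. The identity matrix is $\mathbf I$, and $\mathcal E_n$ is the matrix with units in the positions $(i,n+1-i)$. Vectors are rows unless the contrary is said.

A \emph{node} is a pair $v=(i,j)$ with $0\le i\le m$ and $0\le j\le n$. For $A\in F^{m\times n}$ let $r_A(i,j)$ be the rank of the leading $i\times j$ block. For $E\in P_{m,n}$ the \emph{cell} $\mathcal C(E)$ is the set of all $A$ such that $LAU=E$ for some nonsingular lower triangular $L$ and upper triangular $U$.

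We use the following result of \cite[Theorems 1 and 2]{Mal}. Every $n\times n$ matrix has a decomposition $LAU=E$. If matrices can be multiplied in $O(n^\beta)$ operations, $\beta>2$, then such a decomposition can be computed in $O(n^\beta)$ operations.

Bordering by zeros shows that every rectangular matrix also lies in a cell. Triangular factors do not change $r_A$, and $r_E(i,j)$ is the number of units in the leading block of $E$. Therefore $A\in\mathcal C(E)$ if and only if $r_A=r_E$.

\begin{definition}
The \emph{distance} between the cells of $E,E'\in P_{m,n}$ is
$$
d(E,E')=\min\{\rank(A-A'):\ A\in\mathcal C(E),\ A'\in\mathcal C(E')\}.
$$
\end{definition}

We may multiply $A$ and $A'$ by the same triangular factors. Hence the minimum does not change if one of the two matrices is fixed arbitrarily in its cell.

\begin{definition}
A \emph{staircase} is a sequence of nodes which begins at $(0,n)$ and has steps of the forms $(i-1,j)\to(i,j)$ and $(i,j)\to(i,j-1)$. It is \emph{complete} if it ends at $(m,0)$.
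\end{definition}

Fix $E,E'\in P_{m,n}$ and put
$$
h=r_E-r_{E'}.
$$
One step changes $h$ by $1$, $0$ or $-1$. We call the step an \emph{ascent} in the first case and a \emph{descent} in the last case. The \emph{variation} of a staircase is the total number of its ascents and descents. Let $\varphi(v)$, $\psi(v)$ and $\tau(v)$ be the greatest number of ascents, the greatest number of descents and the greatest variation of a staircase which ends at $v$.

On each of these staircases the number of ascents minus the number of descents is $h(v)$. So the three maxima are attained together, and
$$
\varphi-\psi=h,\qquad \varphi+\psi=\tau. \eqno(1)
$$
In particular $\tau(m,0)=2\varphi(m,0)$. We have $\varphi(0,j)=0$ for all $j$, and
$$
\varphi(v)=\max_{u\to v}\bigl(\varphi(u)+\max(0,h(v)-h(u))\bigr),\qquad v\ne(0,n), \eqno(2)
$$
where $u\to v$ runs over the one or two steps which end at $v$.

For a matrix $A$ and a node $v=(i,j)$ we define the subspace
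$$
N_A(v)=\{x\in F^m:\ x_k=0 \hbox{ for } k>i,\ \ (xA)_l=0 \hbox{ for } l\le j\}.
$$
Its dimension is $i-r_A(v)$, and $N_A(u)\subseteq N_A(v)$ for every step $u\to v$.

\begin{sentence}
Let $A\in\mathcal C(E)$, $A'\in\mathcal C(E')$ and $X=A-A'$. Then at every node
$$
\dim\bigl(N_{A'}(v)X\bigr)\ge\varphi(v),\qquad \dim\bigl(N_A(v)X\bigr)\ge\psi(v). \eqno(3)
$$
If one of these inequalities is an equality, then so is the other.
\end{sentence}
\begin{proof}
Denote the two dimensions by $\Phi(v)$ and $\Psi(v)$. Neither of them decreases along a staircase. If $xX=0$, then $xA=xA'$. So the map $x\mapsto xX$ has the same kernel on $N_A(v)$ and on $N_{A'}(v)$, and
$$
\Phi(v)-\Psi(v)=\dim N_{A'}(v)-\dim N_A(v)=h(v).
$$
Thus $\Phi$ grows at each ascent, and $\Phi\ge\varphi$. By (1) we have $\Psi-\psi=\Phi-\varphi$.
\qed
\end{proof}

Examples. Let $m=n\ge2$.

1. Let $E=\mathbf I$, and let $E'$ have its units at $(i,i+1)$, $i<n$, and at $(n,1)$. These matrices have no common unit. Here $h(i,j)=1$ if $1\le j\le i<n$, and $h=0$ otherwise. The nodes with $h=1$ are consecutive on every staircase, so $\tau(n,0)=2$.

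2. Let $E={\rm diag}(\mathcal E_{n-1},1)$ and $E'=\mathcal E_n$. Here $h(i,j)=1$ if $i,j<n$ and $i+j\ge n$, and $h=0$ otherwise. The first and last steps of a complete staircase do not change $h$. On the staircase $(0,n)$, $(0,n-1)$, $(1,n-1)$, $(1,n-2),\dots,(n-1,0)$, $(n,0)$ all other steps change it. So $\tau(n,0)=2n-2$, although $|h|\le1$.

\section{Algorithm of minimal rank perturbation}

\begin{theorem}
For any field $F$ and any $E,E'\in P_{m,n}$
$$
d(E,E')=\frac12\,\tau(m,0)=\frac12\max\sum_{t=1}^{m+n}|h(v_t)-h(v_{t-1})|, \eqno(4)
$$
where the maximum is taken over all complete staircases $v_0,\dots,v_{m+n}$. Moreover, there is a pair $B\in\mathcal C(E)$, $B'\in\mathcal C(E')$ for which the inequalities {\rm(3)} are equalities at all nodes.
\end{theorem}
\begin{proof}
Since $N_{A'}(m,0)=F^m$, the inequality (3) at the node $(m,0)$ says that $\rank(A-A')\ge\varphi(m,0)=\tau(m,0)/2$. So it is enough to construct $B$ and $B'$.

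Let $a_i$ and $a'_i$ be the numbers of the columns which contain the units of row $i$ in $E$ and in $E'$. For a zero row we take the value $n+1$. Let $b_j$ and $b'_j$ be the numbers of the rows which contain the units of column $j$, with the value $m+1$ for a zero column. Then
$$
\begin{array}{lcl}
(i-1,j)\to(i,j)\hbox{ is an ascent}&\Longleftrightarrow& a_i\le j<a'_i,\\[2pt]
(i,j)\to(i,j-1)\hbox{ is an ascent}&\Longleftrightarrow& b'_j\le i<b_j.
\end{array} \eqno(5)
$$

1. \emph{The graph.} We construct a directed graph with multiple arcs. Its vertices are the positions $[i,j]$ of an $m\times n$ matrix together with additional columns $0$ and $n+1$ and an additional row $m+1$. For $1\le i\le m$ we draw
$$
\begin{array}{lll}
\varphi(i,j)-\varphi(i-1,j)&\hbox{ arcs }[i,j]\to[i,j+1],&\quad 0\le j\le n,\\[2pt]
\varphi(i,j-1)-\varphi(i,j)&\hbox{ arcs }[i,j]\to[i+1,j],&\quad 1\le j\le n.
\end{array} \eqno(6)
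$$
Each multiplicity is the increment of $\varphi$ on one step. By (2) it is nonnegative, and it is positive if the step is an ascent. For every ascent we \emph{mark} one of the corresponding arcs.

By (5), the marked arcs along row $i$ form a segment from $[i,a_i]$ to $[i,a'_i]$ if $a_i<a'_i$, and there are none otherwise. The marked arcs along column $j$ form a segment from $[b'_j,j]$ to $[b_j,j]$ if $b'_j<b_j$, and there are none otherwise.

2. \emph{The wires.} Let $1\le i\le m$ and $1\le j\le n$. It follows from (6) and $\varphi(0,\cdot)=0$ that the vertex $[i,j]$ has $\varphi(i,j-1)-\varphi(i-1,j)$ incoming arcs and the same number of outgoing arcs. We match the incoming arcs with the outgoing arcs, beginning with the marked ones.
\begin{itemize}
\item If neither $E$ nor $E'$ has a unit at $[i,j]$, then no marked segment begins or ends here. For each segment passing through the vertex we match its two arcs.
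\item If only $E$ has a unit here, then a marked arc can enter only from above and leave only to the right. If only $E'$ has a unit here, then a marked arc can enter only from the left and leave only downwards. In these cases we match the two marked arcs if both exist.
\item If both matrices have a unit here, then no marked arc meets the vertex.
\end{itemize}
The remaining arcs are matched arbitrarily. The matchings split the set of all arcs into paths, which we call \emph{wires}. Every wire begins in column $0$ and moves only to the right and downwards. Every marked segment lies on one wire.

Put $\pi_j=[b_j,j]$ and $\pi'_i=[i,a'_i]$. All marked arcs which meet $\pi_j$ lie on one wire. This follows from the matching rule if $b_j\le m$, and there is at most one such arc if $b_j=m+1$. We denote this wire by $c_j$, and leave $c_j$ undefined if no marked arc meets $\pi_j$. In the same way $\pi'_i$ defines a wire $c'_i$.

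3. \emph{The matrices.} Put $X_{ij}=1$ if $c'_i$ and $c_j$ are defined and equal, and $X_{ij}=0$ otherwise. Then
$$
X_{ij}=\left\{\begin{array}{ll}
0&\hbox{ if } i<b_j \hbox{ and } j<a'_i,\\
1&\hbox{ if } i=b_j \hbox{ and } j<a'_i,\\
1&\hbox{ if } i<b_j \hbox{ and } j=a'_i,\\
0&\hbox{ if } i=b_j \hbox{ and } j=a'_i.
\end{array}\right. \eqno(7)
$$
Indeed, in the first case $\pi'_i$ is strictly above and strictly to the right of $\pi_j$, so no wire contains both vertices. In the second case they are the ends of the marked segment of row $i$. In the third case they are the ends of the marked segment of column $j$. In the fourth case $[i,j]$ is a common unit, and $c_j$ is undefined.

Define
$$
B_{ij}=\left\{\begin{array}{ll}
0&\hbox{ if } i<b_j,\\
1&\hbox{ if } i=b_j,\\
X_{ij}+E'_{ij}&\hbox{ if } i>b_j,
\end{array}\right.\qquad B'=B-X. \eqno(8)
$$
Let $L_0$ be obtained from $\mathbf I$ by replacing column $b_j$ with column $j$ of $B$ whenever $b_j\le m$. It is lower unitriangular and $B=L_0E$. So $B\in\mathcal C(E)$.

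By (7) and (8), $B'_{ij}=0$ for $j<a'_i$ and $B'_{ij}=\pm1$ for $j=a'_i$. The same argument for rows gives $B'=E'U_0$ with a nonsingular upper triangular $U_0$. So $B'\in\mathcal C(E')$.

4. \emph{The dimensions.} The unit vectors $e_k$ with $k\le i$ and $a'_k>j$ belong to $N_{B'}(i,j)$. Their number is $i-r_{E'}(i,j)$, so they form a basis. The row $e_kX$ is zero if $c'_k$ is undefined, and otherwise it depends only on the wire $c'_k$. This wire passes through $[k,a'_k]$, so it contains an arc $[l,j]\to[l,j+1]$ with $l\le i$. By (6) the total number of such arcs is $\varphi(i,j)$. Therefore
$$
\dim\bigl(N_{B'}(i,j)X\bigr)\le\varphi(i,j),
$$
and Sentence 1 gives the required equalities.
\qed
\end{proof}

Thus the distance does not depend on the field. In Examples 1 and 2 it is equal to $1$ and to $n-1$.

\begin{theorem}
Suppose that $n\times n$ matrices over $F$ can be multiplied in $O(n^\beta)$ operations, $\beta>2$. Given $A\in F^{n\times n}$ and $E'\in P_{n,n}$, one can compute $A'\in\mathcal C(E')$ with the least rank of $A-A'$ deterministically, by $O(n^\beta)$ operations with field elements and indices.
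\end{theorem}
\begin{proof}
Compute a decomposition $LAU=E$. The table of $\varphi$ is obtained from (2) in $O(n^2)$ operations. There are $\varphi(n,0)\le n$ wires, each with at most $2n$ arcs. So the wires and the matrices $X$, $B'$ and $L_0$ are also obtained in $O(n^2)$ operations. Put
$$
A'=L^{-1}L_0^{-1}B'U^{-1}.
$$
Then $A'\in\mathcal C(E')$, and $A-A'=L^{-1}L_0^{-1}XU^{-1}$ has rank $d(E,E')$. The last step takes three inversions of triangular matrices and three multiplications.
\qed
\end{proof}

\begin{sentence}
Let $\mathcal B$ be the group of nonsingular upper triangular $n\times n$ matrices over $F$, and let $w$ be any permutation matrix. The least rank of $g-\mathbf I$ for $g\in\mathcal Bw\mathcal B$ is the number $d(\mathcal E_nw,\mathcal E_n)$ given by {\rm(4)}.
\end{sentence}
\begin{proof}
The group $\mathcal E_n\mathcal B\mathcal E_n$ is the lower triangular group, so $\mathcal E_n\mathcal Bw\mathcal B=\mathcal C(\mathcal E_nw)$. It remains to fix $A'=\mathcal E_n$ in Definition 1.
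\qed
\end{proof}

\section{Hermitian, symmetric and alternating matrices}

Up to Theorem 4 the field $F$ is $\mathbb R$ or $\mathbb C$, and a real Hermitian matrix means a real symmetric matrix. We identify a Hermitian matrix with the form $A(x,y)=xAy^*$. Its \emph{inertia} is the pair $(n_+(A),n_-(A))$ of the numbers of positive and negative eigenvalues. Such pairs are compared componentwise.

Let $V_k$ be the span of $e_1,\dots,e_k$. The \emph{degree} of a nonzero vector is the number of its last nonzero coordinate.

\begin{definition}
A \emph{signed involution} is a symmetric matrix $S$ obtained from a matrix $|S|\in P_{n,n}$ by changing the signs of some diagonal units. We denote by $\mathcal H(S)$ the set of all matrices $LSL^*$, where $L$ is nonsingular and lower triangular.
\end{definition}

The next normal form is well known, see \cite{BC} for its complex symmetric version. We recall the proof for completeness.

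\begin{sentence}
Every Hermitian matrix $A$ belongs to exactly one set $\mathcal H(S)$. The signature $n_+-n_-$ of its leading $k\times k$ block is $S_{11}+\dots+S_{kk}$.
\end{sentence}
\begin{proof}
We may scale a row, or add a multiple of a row to a later row, if we make the conjugate operation with columns. Let $i$ be the first nonzero row, and let $A_{ij}$, $j\ge i$, be its first nonzero entry. If $j=i$, we make $A_{ii}=\pm1$ and clear the rest of row and column $i$. If $j>i$, we make $A_{ij}=1$ and clear the rest of row $i$ by means of column $j$. Then we clear the rest of column $j$ by means of row $i$, with the multiplier $-A_{jj}/2$ for the diagonal entry. We repeat this with the remaining rows and columns and obtain $S$.

The leading square blocks of $A$ and $S$ are congruent, which gives the signatures. The signatures and the function $r_A$ determine $S$.
\qed
\end{proof}

The next two statements describe one step of bordering.

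\begin{sentence}
Let $D\in P_{k+1,k+1}$ be symmetric, and let $C\in\mathcal C(D)$ be any matrix, not necessarily Hermitian. Put $N=N_C(k,k)$, $N^+=N_C(k+1,k+1)$ and $f(x)=(xC)_{k+1}$ for $x\in N$. Then $N^+\cap V_k=\ker f$, and the following holds.

If $f\ne0$, then $N^+\subseteq V_k$ and $D_{i,k+1}=1$, where $i$ is the least degree of a vector $x\in N$ with $f(x)\ne0$.

If $f=0$, then $D_{i,k+1}=0$ for all $i\le k$, and $N^+\subseteq V_k$ if and only if $D_{k+1,k+1}=1$.
\end{sentence}
\begin{proof}
The equality $N^+\cap V_k=\ker f$ follows from the definitions. For $i\le k$ the number
$$
r_C(i,k+1)-r_C(i,k)=\dim N_C(i,k)-\dim N_C(i,k+1)
$$
is equal to $1$ exactly when $f$ is nonzero on $N\cap V_i$. This gives the entries $D_{i,k+1}$. Since $D$ is symmetric, $r_C(k+1,k+1)-r_C(k,k)$ is equal to $2$ if $f\neq0$, and to $D_{k+1,k+1}$ if $f=0$. It remains to compare the dimensions of $N^+$ and $\ker f$.
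\qed
\end{proof}

Let $K$ be a space with a nondegenerate Hermitian form $J$ of inertia $(p,q)$. For Hermitian forms $A$ and $A'$ on a space $V$, the inertia of $A-A'$ is at most $(p,q)$ if and only if there is a linear map $\gamma:V\to K$ such that
$$
A(x,y)=A'(x,y)+J(\gamma x,\gamma y). \eqno(9)
$$
Suppose that (9) holds, and let $N$ and $N'$ be the radicals of $A$ and $A'$. By (9) they have the same intersection with $\ker\gamma$. We put
$$
\begin{array}{c}
M=N\cap\ker\gamma=N'\cap\ker\gamma,\\[3pt]
W=(V/N')\oplus K,\qquad \Gamma=\{(x+N',\gamma x):\ x\in V\}\subseteq W.
\end{array} \eqno(10)
$$
The space $W$ carries the nondegenerate form $\langle\cdot,\cdot\rangle=A'\oplus J$.

\begin{sentence}
The form on $\Gamma^\perp$ has the radical $\Gamma\cap\Gamma^\perp$ and the inertia
$$
\bigl(p-n_+(A)+n_+(A')-\dim N/M,\ \ q-n_-(A)+n_-(A')-\dim N/M\bigr).
$$
\end{sentence}
\begin{proof}
The map $x\mapsto(x+N',\gamma x)$ carries $A$ to the form on $\Gamma$ and has the kernel $M$. So $\Gamma$ has the inertia of $A$ and a radical of dimension $z=\dim N/M$. The subspaces $\Gamma$ and $\Gamma^\perp$ have the same radical $R=\Gamma\cap\Gamma^\perp$. The space $R^\perp/R$ is the orthogonal sum of $\Gamma/R$ and $\Gamma^\perp/R$. Its inertia is the inertia $(n_+(A')+p,\ n_-(A')+q)$ of $W$ minus $(z,z)$.
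\qed
\end{proof}

For signed involutions $S$ and $S'$ of order $n$ we form the functions $h$, $\varphi$, $\psi$, $\tau$ of the pair $E=|S|$, $E'=|S'|$, and put
$$
\tau_k=\tau(k,k),\qquad s_k=\sum_{i\le k}(S_{ii}-S'_{ii}).
$$

\begin{theorem}
Let $F$ be $\mathbb R$ or $\mathbb C$, let $A\in\mathcal H(S)$, and let $p,q\ge0$ be integers. A matrix $A'\in\mathcal H(S')$ for which $A-A'$ has inertia at most $(p,q)$ exists if and only if
$$
\tau_k+s_k\le2p\quad\hbox{and}\quad \tau_k-s_k\le2q\qquad\hbox{for } k=0,\dots,n. \eqno(11)
$$
\end{theorem}
\begin{proof}
Put $p_k=p-(\tau_k+s_k)/2$ and $q_k=q-(\tau_k-s_k)/2$. Consider forms $A$, $A'$ on $V_k$ which satisfy (9) and whose signed involutions are the leading blocks of $S$ and $S'$. For them $n_\pm(A)-n_\pm(A')=(h(k,k)\pm s_k)/2$. By (1) and Sentence 5 the inertia of $\Gamma^\perp$ is
$$
(p_k-\delta,\ q_k-\delta),\qquad\hbox{where }\ \delta=\dim N/M-\psi(k,k). \eqno(12)
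$$

\emph{Necessity.} Write (9) on $F^n$ and restrict it to $V_k$. Then $N=N_A(k,k)$. If $\gamma x=0$, then $x(A-A')=0$. So (3) gives $\delta\ge0$, and (12) gives $p_k,q_k\ge0$.

\emph{Sufficiency.} It is enough to construct one pair $A$, $A'$, because a common triangular congruence moves $A$ to any point of $\mathcal H(S)$. We use as a model the pair $B$, $B'$ of Theorem 1, which need not be Hermitian. Put $\widetilde N_k=N_B(k,k)$ and $\widetilde N'_k=N_{B'}(k,k)$. Let $\widetilde M_k$ be the common kernel of the map $x\mapsto x(B-B')$ on these two spaces. The equalities in (3) give
$$
\dim\widetilde N_k/\widetilde M_k=\psi(k,k),\qquad
\tau_k=\dim\widetilde N_k+\dim\widetilde N'_k-2\dim\widetilde M_k. \eqno(13)
$$

By induction on $k$ we construct Hermitian forms $A$, $A'$ on $V_k$ and a map $\gamma:V_k\to K$ which satisfy (9) and have two properties.
\begin{itemize}
\item[(i)] The signed involutions of $A$ and $A'$ are the leading $k\times k$ blocks of $S$ and $S'$.
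\item[(ii)] There are isomorphisms $\theta:\widetilde N_k\to N$ and $\theta':\widetilde N'_k\to N'$ which preserve degrees, coincide on $\widetilde M_k$ and map it onto $M$.
\end{itemize}
For $k=0$ there is nothing to construct. Suppose that this is done for some $k<n$. By (ii), (12) and (13) the inertia of $\Gamma^\perp$ is $(p_k,q_k)$.

Put $e=e_{k+1}$, $\varepsilon=S_{k+1,k+1}$ and $\varepsilon'=S'_{k+1,k+1}$. Define functionals $f$ on $N$ and $f'$ on $N'$ by
$$
f(\theta x)=(xB)_{k+1},\qquad f'(\theta'x)=(xB')_{k+1}.
$$
They coincide on $M$. We shall extend $A$, $A'$ and $\gamma$ to $V_{k+1}$ so that (9) and the following conditions hold. Here $M^+$ is the space $M$ of the extension.
\begin{itemize}
\item[(a)] $A(x,e)=f(x)$ for $x\in N$, and $A'(x,e)=f'(x)$ for $x\in N'$.
\item[(b)] The last diagonal entries of the two new signed involutions are $\varepsilon$ and $\varepsilon'$.
\item[(c)] $M^+$ contains a vector of degree $k+1$ if and only if $\widetilde M_{k+1}$ does.
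\end{itemize}

Let us check that this is enough. Apply Sentence 4 to the extended forms and to the leading blocks of $B$ and $B'$. Since $\theta$ and $\theta'$ preserve degrees, (a) and (b) give (i) for $k+1$. Further, $\theta$ and $\theta'$ map $\widetilde N_{k+1}\cap V_k$ and $\widetilde N'_{k+1}\cap V_k$ onto the intersections of the new radicals with $V_k$. Both map $\widetilde M_{k+1}\cap V_k$ onto $M\cap\ker f=M^+\cap V_k$.

A new radical contains a vector of degree $k+1$ exactly when its model does. In that case we extend the restricted isomorphism by sending one such vector to the other. If $\widetilde M_{k+1}$ and $M^+$ contain vectors of degree $k+1$, we use the same pair of them for $\theta$ and for $\theta'$. By (c) we obtain (ii) for $k+1$.

Note that if $f\ne0$, then (b) for $A$ follows from (a), since both diagonal entries are zero. If a vector $u$ of degree $k+1$ is $A$-orthogonal to $V_k$, then the last diagonal entry for $A$ is the sign of $A(u,u)$. The same holds for $A'$.

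\emph{Case 1: $f\ne0$ or $f'\ne0$.} We may assume that $f\ne0$, because the argument below is not affected by replacing $(A,A',J)$ with $(A',A,-J)$. Let $A'(\cdot,e)$ be an extension of $f'$ to $V_k$, the zero extension if $f'=0$. Put $A'(e,e)=\varepsilon'$. The functional $f(x)-A'(x,e)$ on $N$ vanishes on $M=N\cap\ker\gamma$. So it is equal to $J(\gamma x,g)$ for some $g\in K$. Put $\gamma e=g$ and define $A$ by (9). Then (a) and (b) hold. By Sentence 4 both $M^+$ and $\widetilde M_{k+1}$ lie in $V_k$, so (c) holds.

\emph{Case 2: $f=0$ and $f'=0$.} Take $y\in V_k$ and $g\in K$ such that $\xi=(y+N',g)$ belongs to $\Gamma^\perp$. Put
$$
A'(x,e)=0\ \ (x\in V_k),\qquad A'(e,e)=\varepsilon',\qquad \gamma e=g-\gamma y,
$$
and define $A$ by (9). For $u=e+y$ and $x\in V_k$ we have
$$
A(x,u)=A'(x,y)+J(\gamma x,g)=0,\qquad A(u,u)=\varepsilon'+\langle\xi,\xi\rangle.
$$
Hence (a) holds, and (b) holds if $\langle\xi,\xi\rangle=\varepsilon-\varepsilon'$. It remains to choose $\xi$.

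Let $\mu=\dim\widetilde M_{k+1}-\dim\widetilde M_k$. By Sentence 4, $\mu$ is $0$ or $1$, and it is $1$ exactly when $\widetilde M_{k+1}\not\subseteq V_k$. If $\varepsilon$ or $\varepsilon'$ is nonzero, then $\mu=0$, and (b) implies $M^+\subseteq V_k$ and hence (c). By (13),
$$
\tau_{k+1}-\tau_k=2-|\varepsilon|-|\varepsilon'|-2\mu,\qquad s_{k+1}-s_k=\varepsilon-\varepsilon'. \eqno(14)
$$
Recall that $p_{k+1},q_{k+1}\ge0$ by (11). There are three possibilities.

1. Let $\varepsilon\ne\varepsilon'$. If $\varepsilon>\varepsilon'$, then (14) gives $p_k=p_{k+1}+1\ge1$. If $\varepsilon<\varepsilon'$, it gives $q_k=q_{k+1}+1\ge1$. In both cases $\Gamma^\perp$ contains a vector with $\langle\xi,\xi\rangle=\varepsilon-\varepsilon'$.

2. Let $\varepsilon=\varepsilon'\ne0$, or let $\varepsilon=\varepsilon'=0$ and $\mu=1$. We take $y=0$ and $g=0$. In the second situation $e\in M^+$, as (c) requires.

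3. Let $\varepsilon=\varepsilon'=0$ and $\mu=0$. Then (14) gives $p_k\ge1$ and $q_k\ge1$. So $\Gamma^\perp$ contains a vector with $\langle\xi,\xi\rangle=0$ which is outside its radical, that is, $\xi\notin\Gamma$. The new radical of $A'$ is $N'\oplus Fe$. If $M^+$ contained a vector of degree $k+1$, we would have $\gamma(e+x)=0$ for some $x\in N'$. Then $\xi=(y-x+N',\gamma(y-x))\in\Gamma$, which is a contradiction. So (c) holds.

The induction is complete, and $k=n$ gives the required pair.
\qed
\end{proof}

In particular, the least numbers of positive and of negative eigenvalues are attained by the same perturbation. The case $q=0$ shows that $A-A'$ can be positive semidefinite if and only if $\tau_k\le s_k$ for all $k$.

\begin{theorem}
Let $E,E'\in P_{n,n}$ be symmetric and let $A\in\mathcal C(E)$.

{\rm1.} If $F$ is any field, $A$ is alternating and $E'$ has zero diagonal, then there is an alternating $A'\in\mathcal C(E')$ with $\rank(A-A')=d(E,E')$.

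{\rm2.} If $F$ is algebraically closed of characteristic not two and $A$ is symmetric, then there is a symmetric $A'\in\mathcal C(E')$ with $\rank(A-A')=d(E,E')$.
\end{theorem}
\begin{proof}
The elimination of Sentence 3 shows that the matrices of the given kind in a cell form one orbit under $A\mapsto LAL^T$. In the alternating case all diagonal entries are zero, so no division by two is needed and $E$ has zero diagonal. In the symmetric case a diagonal pivot can be scaled to $1$. So it is again enough to construct one pair.

Put $d=d(E,E')$. The function $h$ is symmetric. Every complete staircase passes through a node $(k,k)$, and its second part is the reversed mirror image of a staircase ending at $(k,k)$. The two parts can be chosen independently. Thus (4) gives $d=\max_k\tau_k$. In the alternating case $h(k,k)$ is even, so $\tau_k$ and $d$ are even by (1). Hence in both cases there is a space $K$ of dimension $d$ with a nondegenerate form $J$ of the given kind.

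We repeat the induction of Theorem 3 with $E$, $E'$ in place of $S$, $S'$. Now $\varepsilon,\varepsilon'\in\{0,1\}$, and the last diagonal entry only records whether $A(u,u)$ is nonzero. The inertia was used only for the choice of $\xi$ in possibilities 1 and 3. Instead of it we use the rank of the form on $\Gamma^\perp$, which is
$$
\dim W-\dim\Gamma-\dim N/M=d-h(k,k)-2\psi(k,k)=d-\tau_k\ge\tau_{k+1}-\tau_k.
$$
Possibility 1 occurs only in the symmetric case. There the rank is at least one by (14), and the form takes every value in $F$. In possibility 3 the rank is at least two, and there is an isotropic vector outside the radical.

We obtain a pair with $\rank(A-A')\le\dim K=d$. The rank cannot be smaller by the definition of $d$.
\qed
\end{proof}

\section{Matrices of small displacement rank}

The lower shift is the square matrix with units in the positions $(i+1,i)$. Let $Y$ and $Z$ be positive powers of the lower shifts of orders $m$ and $n$. The \emph{displacement ranks} of $A\in F^{m\times n}$ of Toeplitz type and of Hankel type are the ranks of
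$$
A-YAZ^T\qquad\hbox{and}\qquad YA-AZ^T.
$$
The first powers give Toeplitz-like and Hankel-like matrices, and higher powers give their block versions. In each difference the two terms depend on the same matrix $A$. The next statement allows us to vary them independently.

\begin{sentence}
Let $Z$ be a positive power of the lower shift, and let $L$ be nonsingular and lower triangular. Then $LZ=T^{-1}ZT$ for some nonsingular lower triangular $T$.
\end{sentence}
\begin{proof}
Let $Z$ be the $t$-th power of the shift of order $n$. Define columns $u_1,\dots,u_n$ by $u_i=e_i^T$ for $i\le t$ and $u_{i+t}=LZu_i$. The first nonzero coordinate of $u_i$ has the number $i$. So the matrix $R$ with these columns is nonsingular and lower triangular, and $LZu_i=0$ for $i>n-t$. Thus $LZR=RZ$, and we take $T=R^{-1}$.
\qed
\end{proof}

\begin{theorem}
For any field $F$ and any $E\in P_{m,n}$
$$
\min_{A\in\mathcal C(E)}\rank(A-YAZ^T)=d(E,YEZ^T), \eqno(15)
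$$
$$
\min_{A\in\mathcal C(E)}\rank(YA-AZ^T)=d(YE,EZ^T). \eqno(16)
$$
If $F$ is $\mathbb R$ or $\mathbb C$, then $\mathcal H(S)$ contains a matrix $A$ for which $A-ZAZ^T$ has inertia at most $(p,q)$ if and only if {\rm(11)} holds for $S$ and $S'=ZSZ^T$.
\end{theorem}
\begin{proof}
Every leading block of $YA$, $AZ^T$ or $YAZ^T$ is a leading block of $A$ bordered by zero rows and columns. So for $A\in\mathcal C(E)$ these matrices lie in the cells of $YE$, $EZ^T$ and $YEZ^T$. Hence the minima are not less than the distances.

To prove (15), fix the first matrix in Definition 1 to be $E$. We obtain nonsingular lower triangular $L_1$ and $L_2$ such that
$$
X=E-(L_1Y)E(L_2Z)^T
$$
has rank $d(E,YEZ^T)$. By Sentence 6, $L_1Y=T_1^{-1}YT_1$ and $L_2Z=T_2^{-1}ZT_2$. The matrix $A=T_1ET_2^T$ lies in $\mathcal C(E)$, and $A-YAZ^T=T_1XT_2^T$.

To prove (16), take a nearest pair in $\mathcal C(YE)$ and $\mathcal C(EZ^T)$. Common triangular factors remove the right factor of the first matrix and the left factor of the second. So for suitable $L_1$ and $L_2$ the matrix
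$$
X=(L_1Y)E-E(L_2Z)^T
$$
has rank $d(YE,EZ^T)$. With $T_1$, $T_2$ and $A$ defined as before, $YA-AZ^T=T_1XT_2^T$.

Finally, if $A\in\mathcal H(S)$, then $ZAZ^T\in\mathcal H(ZSZ^T)$, so (11) is necessary by Theorem 3. If (11) holds, Theorem 3 gives $L$ such that $X=S-(LZ)S(LZ)^*$ has inertia at most $(p,q)$. Write $LZ=T^{-1}ZT$ and put $A=TST^*$. Then $A-ZAZ^T=TXT^*$.
\qed
\end{proof}

For the ordinary shifts the criterion can be read directly from $E$. The function $h$ in (15) vanishes for $i=0$ and for $j=0$, and otherwise
$$
h(i,j)=r_E(i,j)-r_E(i-1,j-1)\in\{0,1,2\}.
$$
This is the number of units in the hook formed by the last row and the last column of the leading $i\times j$ block. So \emph{$E$ occurs in the $LEU$-decomposition of a Toeplitz-like matrix of displacement rank at most $\alpha$ if and only if the number of units in the hook changes at most $2\alpha$ times along every complete staircase.} In the Hermitian case $s_k=S_{kk}$, and the conditions are $\tau_k+S_{kk}\le2p$ and $\tau_k-S_{kk}\le2q$ for $k=1,\dots,n$.

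Examples. For $E=\mathbf I$ every hook contains one unit, and the least displacement rank is $1$. For
$$
E=\left(\begin{array}{cc}0&\mathbf I_a\\ \mathbf I_b&0\end{array}\right),\qquad a,b\ge1,
$$
the function $h$ is equal to $0$, $1$, $1$, $2$ on the four blocks, and the least displacement rank is $2$. For $E=\mathcal E_n$ all $2n$ steps of the staircase $(0,n)$, $(1,n)$, $(1,n-1),\dots,(n,1)$, $(n,0)$ change $h$. So every matrix in this cell has displacement rank $n$.

\section{Conclusion}

The rank distance between two generalized Bruhat cells over any field is given by the staircase formula (4). A single staircase certifies the lower bound. For a square matrix a perturbation which attains it is computed with the complexity of matrix multiplication. The same formula determines the cells which contain Toeplitz-like or Hankel-like matrices of displacement rank at most a given number.

The structured problem is solved for real symmetric and complex Hermitian matrices, for alternating matrices over any field, and for symmetric matrices over an algebraically closed field of characteristic not two. Symmetric matrices over other fields are not treated here.

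\end{document}
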